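# Optimal Deviation Exponents for Trust-based Resilient Consensus with Malicious Agents and Forged Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast legitimate agents can approach their nominal consensus value when some unknown agents are malicious and the packets of legitimate agents can also be forged. The network is fixed, finite and synchronous, and the true attack scenario belongs to a known finite list. The source and trust observation of each packet follow a law that an adaptive adversary picks from a closed convex set, independently across channels given its picks. In this model we determine exactly which exponential decay rates of the expected deviation, one per scenario, can be achieved together. We show that *(i)* the only obstructions are attacks in two phases, and one phase does not always suffice; *(ii)* the optimal rates can be approached with messages whose number of real entries does not grow with time; and *(iii)* when the legitimate agents and the channel laws are known, the optimal rate is an explicit minimum cut. The general protocol is not computationally efficient. In case *(iii)* with point-to-point links, the optimum is approached by a simple relay protocol that attaches a confidence level to each value.

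## I. Introduction

A single agent that reports false values can steer an averaging network anywhere. Defenses that inspect only the data, such as W-MSR [6], need a bound on the number of attackers and a highly redundant graph. The physical channel offers other evidence, because a received signal carries noisy information about its origin [7].

Yemini et al. [3] turned such *trust observations* into a resilient consensus protocol that starts after an observation window. Ballotta and Yemini [1] replaced the window with a decaying *confidence* parameter that anchors the agents to their initial states. Their sequel with Vékássy and Gil [2] finds that this parameter trades speed against deviation from the nominal consensus. Akgün et al. [4] treat attackers that act intermittently. Hadjicostis and Domínguez-García [5] recover the exact average when the trust assessments eventually become correct.

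These results leave two questions. First, they concern particular protocols, so they do not say how much of the trade-off between speed and deviation is unavoidable. Second, they accumulate trust per neighbor and assume that packets on a legitimate neighbor's link come from that neighbor. An attacker that spoofs identities can break this assumption. Then every link may mix genuine and forged packets forever, and no choice of trusted neighbors is correct.

We answer the first question, at the level of exponential rates, in a model that drops that assumption. An attack makes a group of legitimate agents unable to tell two executions apart. To do so it needs atypical observations, whose improbability in the two executions gives it a pair of costs. At one moment the attack may shrink the group and start impersonating the agents it has dropped. Theorem 1 states that a vector of decay rates is achievable if and only if no such attack has both costs below the corresponding rates. It covers all protocols, all directed networks and any number of malicious agents, under Assumptions 1 and 2 below.

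The closest work on exponents in networks is by Ling and Scarlett [8], who relay one of finitely many messages over memoryless channels without an adversary. Their max-flow bounds match for two messages and pairwise reversible channels. They also settle the case of two binary-input hops [9], where the weaker hop need not determine the exponent. We borrow their use of blocks, and Section IV-B adapts their forwarding of confidence levels. Mallick and Chebolu [10] study testing exponents under Byzantine faults with authenticated communication. Our proofs also use Hoeffding's description of testing exponents by relative entropy [11], supermartingale tests against adaptive adversaries [12], the simulation argument of Fischer, Lynch and Merritt [13], and the cut-based decoding argument of network error correction [14].

Section II gives the model and the protocol. Section III proves the characterization. Section IV derives closed forms, the relay protocol, and an example that needs both attack phases.

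## II. Setup

### A. System Model and Problem Formulation

**Network.** There are $N$ agents, $\mathcal V=\{1,\dots,N\}$, and $C$ channels. Each channel has one receiver, and $\mathcal C(B)$ denotes the channels whose receiver lies in $B\subseteq\mathcal V$. In every round each legitimate agent broadcasts a message, which is a finite real vector. Each channel then delivers one *packet* $(y,\alpha)$, consisting of a message $y$ and a trust observation $\alpha\in[0,1]$. The packet has a hidden *source*, which is either a legitimate agent or the adversary $\star$.

**Assumption 1 (Scenarios).** The agents know a finite set $\Theta$ of scenarios, but not which one is true. Scenario $\theta$ specifies:

- a nonempty set $\mathcal L_\theta\subseteq\mathcal V$ of legitimate agents;
- a stochastic vector $v_\theta$ with support $\mathcal L_\theta$;
- for each $e\in\mathcal C(\mathcal L_\theta)$, a nonempty, convex, weakly closed set $\mathcal K_{\theta,e}$ of laws for the pair (source, $\alpha$) on $(\mathcal L_\theta\cup\{\star\})\times[0,1]$.

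**Assumption 2 (Adversary).** The adversary knows $\theta$, the initial states, the whole past and the current broadcasts. In each round it picks for every channel a forged message and a law in $\mathcal K_{\theta,e}$, possibly at random. Given these picks, the channels draw their pairs (source, $\alpha$) independently. A channel delivers the broadcast of $j$ if its source is $j$, and the forged message if its source is $\star$.

For the *authenticated model* of [1]–[3], take one channel per link and one scenario per strongly connected set of legitimate agents. A link from a legitimate agent $j$ has source $j$ and mean trust at least $\mu_{\mathcal L}$. A link from a malicious agent has source $\star$ and mean trust at most $\mu_{\mathcal M}<\mu_{\mathcal L}$. Impersonation is modeled by giving $\star$ positive probability on legitimate links. Random contacts are modeled by channels with several legitimate sources.

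**Consensus Task.** Legitimate agents have initial states $x_0^i\in[-\eta,\eta]$, where $\eta>0$. The nominal consensus value is $v_\theta^\top x_0$. In [1], $v_\theta$ is the Perron vector of the nominal weight matrix.

A protocol is any measurable, possibly randomized, rule by which each agent computes its broadcasts and a final output $x_T^i\in[-\eta,\eta]$ from its index, its initial state and the packets on its channels. Its deviation after $T$ rounds is

$$
\mathrm{Dev}_\theta(T)=\sup_{x_0,\ \text{adversary}}\ \mathbb E\Big[\max_{i\in\mathcal L_\theta}\big|x_T^i-v_\theta^\top x_0\big|\Big].
$$

A vector $E\in[0,\infty)^\Theta$ is *achievable* if some sequence of protocols satisfies

$$
\liminf_{T\to\infty}-\tfrac1T\log \mathrm{Dev}_\theta(T)\ge E_\theta\qquad\text{for all }\theta\in\Theta .
$$

**Splits and Attacks.** We compare two executions in which the agents of a set $B$ behave identically.

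**Definition 1 (Split).** A split is a triple $(\theta,\theta',B)$ with $\emptyset\ne B\subseteq\mathcal L_\theta\cap\mathcal L_{\theta'}$, excluding the case where both $B=\mathcal L_\theta=\mathcal L_{\theta'}$ and $v_\theta=v_{\theta'}$. We allow $\theta=\theta'$.

The excluded case is exactly the one in which equal initial states on $B$ force equal nominal values. Replacing $B$ with a nonempty subset gives another split.

A split has a finite set $\mathcal Y$ of *names*. It contains a name $j$ for each $j\in\mathcal L_\theta$, a name $j'$ for each $j\in\mathcal L_{\theta'}$, and a name $\varnothing$. We identify $j'$ with $j$ exactly when $j\in B$. The names $j$ and $j'$ stand for the messages of agent $j$ in the two executions, and $\varnothing$ stands for any other message.

Fix $e\in\mathcal C(B)$. A law in $\mathcal K_{\theta,e}$ becomes a law on $\mathcal Y\times[0,1]$ when each legitimate source $j$ is named $j$ and $\star$ is given one fixed name. Let $\mathcal N_e$ be the convex hull of all laws obtained in this way. Define $\mathcal N'_e$ likewise from $\mathcal K_{\theta',e}$, with source $j$ named $j'$. Both sets are weakly compact, being convex hulls of finitely many compact convex sets.

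Let $D$ denote relative entropy. A family $\gamma=(\gamma_e)_{e\in\mathcal C(B)}$ of laws on $\mathcal Y\times[0,1]$ has costs

$$
c_B(\gamma)=\sum_{e\in\mathcal C(B)}\min_{\nu\in\mathcal N_e}D(\gamma_e\|\nu),\qquad
c'_B(\gamma)=\sum_{e\in\mathcal C(B)}\min_{\nu\in\mathcal N'_e}D(\gamma_e\|\nu). \tag{1}
$$

**Definition 2 (Two-phase attack).** An attack consists of splits $(\theta,\theta',B)$ and $(\theta,\theta',\tilde B)$ with $\tilde B\subseteq B$, families $\gamma$ and $\tilde\gamma$ for them, and a time fraction $\tau\in[0,1]$. With $0\cdot\infty=0$, its costs are

$$
r=\tau c_B(\gamma)+(1-\tau)c_{\tilde B}(\tilde\gamma),\qquad
r'=\tau c'_B(\gamma)+(1-\tau)c'_{\tilde B}(\tilde\gamma). \tag{2}
$$

It *obstructs* $E$ if $r<E_\theta$ and $r'<E_{\theta'}$.

### B. Resilient Consensus Protocol

The protocol runs for $K>N$ blocks of $n$ rounds. It uses positive integers $h$ and $\rho$, with $\rho^2$ dividing $n$, and thresholds $R_\theta$.

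**Trust.** At the end of a block, the receiver of each channel rounds the $n$ trust observations down to multiples of $1/\rho$. It sorts the packets by rounded trust and then by message, and keeps every $(n/\rho^2)$-th one. These $\rho^2$ packets form the *digest* of that channel and block.

An agent's *record* consists of its initial state and all its digests so far. Throughout each block, agent $j$ broadcasts the label $j$ followed by its record. Received messages of the wrong format are replaced with a null message labeled $0$. Labels can be forged, and serve only to make the broadcasts of different agents distinct. Message lengths do not depend on $n$.

**Confidence.** A continuous function $g$ on $\mathcal Y\times[0,1]$ is *fair* for a split and a channel $e$ if

$$
\int e^g\,d\nu\le1\qquad\text{for all }\nu\in\mathcal N_e . \tag{3}
$$

For each split and channel, fix a sequence $g_1=0,g_2,\dots$ that is uniformly dense among the fair functions. Its first $h$ members are the *tests*. The tests for $\mathcal N'_e$ are those of the reversed split $(\theta',\theta,B)$, with primed and unprimed names exchanged.

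An *explanation* $H$ consists of a scenario $\theta$, initial states for $\mathcal L_\theta$, and a digest for every block and every channel in $\mathcal C(\mathcal L_\theta)$. It determines a nominal value and all records and broadcasts of agents in $\mathcal L_\theta$.

Fix a block $k$, with broadcasts $m^j$, and a channel $e$. A *challenge* consists of:

- a split $(\theta,\theta',B)$ with $e\in\mathcal C(B)$, and one of its tests $g$ for $e$;
- for each $j\in\mathcal L_{\theta'}\setminus B$, a rival message labeled $j$, which must differ from $m^j$ if $j\in\mathcal L_\theta$.

Name a message $j$ if it equals $m^j$, $j'$ if it equals the rival for $j$, and $\varnothing$ otherwise. The score of the challenge is the average of $g(\text{name},\alpha)$ over the digest. Let $d_{k,e}(H)\ge0$ be the largest score, or $0$ if there is no challenge. The *doubt* about $H$ is

$$
d(H)=\frac1K\sum_{k=1}^K\sum_{e\in\mathcal C(\mathcal L_\theta)}d_{k,e}(H).
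$$

We call $H$ *plausible* if $d(H)<R_\theta$.

**Output.** Agent $i$ looks for a plausible explanation in which it is legitimate and has its actual final record. It outputs the nominal value of that explanation, or $0$ if there is none.

Lemma 2 shows that this value is unique for our parameters. The rule is measurable, because doubt depends only on finitely many discrete entries and equalities between messages. Its graph is therefore semialgebraic.

**Discussion.** In [1], confidence is a prescribed function of time that each agent applies locally. Here it is computed from the observations, and the supporting evidence is forwarded. Forwarded evidence can itself be forged, which the analysis must account for.

## III. Performance Analysis

### A. Convergence to Consensus

In this subsection, fix a vector $E$ that no attack obstructs, and fix $\delta\in(0,1)$. Let $r_h,r'_h$ be the costs (2) obtained when each minimum in (1) is replaced with $\max_{l\le h}\int g_l\,d\gamma_e$, using the corresponding tests.

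**Lemma 1 (Finitely many tests suffice).** There is an $h$ such that every attack with $E_\theta,E_{\theta'}>0$ satisfies

$$
r_h>(1-\delta)E_\theta\quad\text{or}\quad r'_h>(1-\delta)E_{\theta'} . \tag{4}
$$

*Proof.* The Donsker–Varadhan formula [15, Lemma 6.2.13] states that $D(\gamma\|\nu)=\sup_g\{\int g\,d\gamma-\log\int e^gd\nu\}$ over bounded continuous $g$. Optimizing an additive constant in $g$ shows that also

$$
D(\gamma\|\nu)=\sup_g\Big\{\int g\,d\gamma+1-\int e^g\,d\nu\Big\}.
$$

Sion's theorem [16] allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, for a separately continuous convex–concave function. Using also $1-z\le-\log z$, we get

$$
\min_{\nu\in\mathcal N_e}D(\gamma\|\nu)
\le\sup_g\Big\{\int g\,d\gamma-\log\max_{\nu\in\mathcal N_e}\int e^gd\nu\Big\}
=\sup_{g\text{ fair}}\int g\,d\gamma .
$$

The reverse inequality follows directly from the Donsker–Varadhan formula. Hence $r_h\uparrow r$ and $r'_h\uparrow r'$ for every attack.

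No attack obstructs $E$, so each attack satisfies (4) for some $h$. For fixed $\theta,\theta',B,\tilde B$, the triples $(\tau,\gamma,\tilde\gamma)$ form a compact space. The subsets on which (4) holds are open and increase with $h$, so one of them is the whole space. There are finitely many choices of $\theta,\theta',B,\tilde B$. ∎

Use this $h$ and set $R_\theta=(1-\delta)(1-N/K)E_\theta$.

**Lemma 2 (Plausible explanations agree).** Suppose that agent $i$ is legitimate in two plausible explanations $H,H'$ and has the same final record in both. Then their nominal values are equal.

*Proof.* Let $\theta,\theta'$ be their scenarios. Plausibility gives $E_\theta,E_{\theta'}>0$. Suppose that the nominal values differ.

Let $B_k$ be the set of agents in $\mathcal L_\theta\cap\mathcal L_{\theta'}$ whose two records coincide after block $k$. Records are cumulative, so

$$
B_0\supseteq B_1\supseteq\dots\supseteq B_K\ni i .
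$$

The initial states agree on $B_0$ while the nominal values differ. Hence every $(\theta,\theta',B_k)$ is a split. At most $N-1$ inclusions are strict, so we can select $K-N$ blocks with $B_k=B_{k-1}$.

In a selected block $k$, an agent legitimate in both explanations broadcasts the same message in both exactly when it belongs to $B_k$. The broadcasts of $H'$ are therefore valid rivals in a challenge to $H$, and conversely. Moreover, each $e\in\mathcal C(B_k)$ has the same digest in both explanations. Let $\gamma_{k,e}$ be the empirical law of (name, trust) in that digest.

Let $z_k\in\mathbb R^2$ be the pair of costs (1) of $(\gamma_{k,e})_e$, computed with $h$ tests. Let $\bar z$ be the average of the selected $z_k$. All terms in the doubt are nonnegative, so coordinatewise

$$
\big(d(H),d(H')\big)\ge(1-N/K)\,\bar z. \tag{5}
$$

Move from $\bar z$ in the direction $(-1,-1)$ as far as possible inside the convex hull of the selected $z_k$. This hull is a polygon, possibly degenerate. The point $z\le\bar z$ that we reach therefore lies on a segment between two of the $z_k$. Their sets $B_k$ are nested, so $z=(r_h,r'_h)$ for a two-phase attack. By (4) and (5), either $d(H)>R_\theta$ or $d(H')>R_{\theta'}$, a contradiction. ∎

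Consequently, whenever the true explanation is plausible, every legitimate agent outputs exactly the nominal value.

### B. Deviation from Nominal Consensus

#### 1) Legitimate Agents

We first bound the probability that the legitimate agents find the truth implausible.

**Lemma 3.** There are a constant $A$ and numbers $\varepsilon_\rho\to0$ as $\rho\to\infty$, depending only on the model and the tests, such that the following holds. In scenario $\theta$, for all initial states and adversaries, the true explanation $H$ satisfies

$$
\mathbb P[d(H)\ge R_\theta]\le\big(A(n+1)^N\big)^{KC}\,e^{-nK(R_\theta-C\varepsilon_\rho)} . \tag{6}
$$

*Proof.* **Digests.** In the sorted list, the packets with a given rounded trust value form an interval. So do those with a given rounded trust value and a given message. The frequency of an interval in the digest differs from its frequency in the full list by at most $\rho^{-2}$.

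A challenge names at most $2N$ messages. Hence the empirical laws of (name, rounded trust) in the digest and in the full list differ by at most $(\rho+1)(4N+1)/\rho^2$ in $\ell^1$. The tests are finitely many, bounded and uniformly continuous. So every score differs by at most some $\varepsilon_\rho\to0$ from its *raw score*, computed from all $n$ unrounded packets.

**Rivals.** The rival messages may depend on the data, so we describe them by their first arrival times. Let $y_1,\dots,y_n$ be the messages on one channel in one block. For $\sigma\in\{1,\dots,n,\infty\}^N$, name a message $y$ in round $s$ as follows:

- If $y=m^j$, its name is $j$.
- Otherwise, if $y$ has label $j\in\mathcal L_{\theta'}\setminus B$, its name is $j'$ when $s=\sigma_j$, or when $s>\sigma_j$ and $y=y_{\sigma_j}$.
- In all other cases its name is $\varnothing$.

If each $\sigma_j$ is the first arrival time of the rival for $j$, this rule reproduces the names given by the challenge. Thus every raw score is specified by a split, a test and a vector $\sigma$. Including the zero score, there are at most $A(n+1)^N$ specifications.

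**Supermartingale.** Fix a specification for every block and channel. Condition on the past and on the adversary's picks for the current round. A packet from a legitimate source $j$ will be named $j$, and the name of the forged message is already determined. So the conditional law of (name, $\alpha$) on channel $e$ belongs to $\mathcal N_e$.

By (3) and conditional independence, the running product of the factors $e^{g(\text{name},\alpha)}$ over all channels is a nonnegative supermartingale starting at $1$. If $d(H)\ge R_\theta$, its final value is at least $e^{nK(R_\theta-C\varepsilon_\rho)}$ for some choice of specifications. Markov's inequality and a union bound give (6). ∎

#### 2) Malicious Agents

We now turn an attack in the sense of Definition 2 into an adversary.

**Lemma 4.** Consider an attack with finite costs $r,r'$. There is $\Delta>0$ such that, for every $\varepsilon>0$ and all sufficiently large $T$, every protocol satisfies

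$$
\mathrm{Dev}_\theta(T)\ge\tfrac\Delta8e^{-T(r+\varepsilon)}\quad\text{or}\quad
\mathrm{Dev}_{\theta'}(T)\ge\tfrac\Delta8e^{-T(r'+\varepsilon)} .
$$

*Proof.* Choose initial states for the two scenarios that agree on $B$ and whose nominal values differ by $\Delta>0$.

**A doubled network.** Run the protocol on one copy of $\mathcal L_\theta$ and one copy of $\mathcal L_{\theta'}$. For the first $\lfloor\tau T\rfloor$ rounds, the two copies of each agent in $B$ are one shared agent. Then each agent of $B\setminus\tilde B$ is duplicated with its current state, and only $\tilde B$ stays shared.

A channel of an unshared agent uses a fixed law from that agent's own scenario. It delivers broadcasts from its own side, and null forgeries. A channel of a shared agent draws a pair (name, $\alpha$). It delivers the current broadcast of the named copy, or a null message for $\varnothing$.

Consider three measures, which differ only in the independent draws on the channels of shared agents. Under $\mathbb G$ these draws follow $\gamma_e$ in the first phase and $\tilde\gamma_e$ in the second. Under $\mathbb P$ they follow the minimizers in (1) from $\mathcal N_e$. Under $\mathbb P'$ they follow the minimizers from $\mathcal N'_e$.

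Under $\mathbb P$, the $\theta$ side is a valid execution of scenario $\theta$. Indeed, the adversary can simulate all agents that belong only to the other side, since it knows the broadcasts and the states at the moment of duplication. It realizes a law in $\mathcal N_e$ by randomizing over a name and a law in $\mathcal K_{\theta,e}$, and forging the named broadcast. Likewise, under $\mathbb P'$ the other side is a valid execution of $\theta'$.

**Change of measure.** An agent in $\tilde B$ has a single output, which is at distance at least $\Delta/2$ from one of the two nominal values. Let $F,F'$ be the two corresponding events. One of them has $\mathbb G$-probability at least $1/2$.

By the law of large numbers, with $\mathbb G$-probability at least $3/4$ for large $T$,

$$
\log\frac{d\mathbb G}{d\mathbb P}\le T(r+\varepsilon)\quad\text{and}\quad\log\frac{d\mathbb G}{d\mathbb P'}\le T(r'+\varepsilon).
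$$

This event does not depend on the protocol. If $\mathbb G[F]\ge1/2$, it follows that $\mathbb P[F]\ge\frac14e^{-T(r+\varepsilon)}$. The case of $F'$ is the same. ∎

#### 3) Optimal Deviation

**Theorem 1 (Achievable deviation exponents).** Under Assumptions 1 and 2, a vector $E\in[0,\infty)^\Theta$ is achievable if and only if no two-phase attack obstructs it.

If $E$ is achievable and $\varepsilon>0$, there are protocols whose messages have a number of real entries bounded independently of $T$, and which satisfy

$$
\mathbb P\big[x_T^i=v_\theta^\top x_0\ \text{ for all } i\in\mathcal L_\theta\big]\ge1-e^{-T(E_\theta-\varepsilon)} \tag{7}
$$

for all large $T$, uniformly over scenarios, initial states and adversaries.

*Proof.* Lemma 4 shows that an obstructed vector is not achievable.

Suppose that $E$ is not obstructed. Choose $\delta$ small, $K$ large, $h$ from Lemma 1, and finally $\rho$ large, so that $R_\theta-C\varepsilon_\rho>E_\theta-\varepsilon$ for all $\theta$. Let $n$ be the largest multiple of $\rho^2$ with $nK\le T$. The prefactor in (6) is polynomial in $T$, so Lemmas 2 and 3 give (7). Hence $\mathrm{Dev}_\theta(T)\le2\eta e^{-T(E_\theta-\varepsilon)}$. Letting $\varepsilon$ decrease slowly enough with $T$ achieves $E$. ∎

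Because the theorem describes all achievable vectors, it also determines how much speed in an attack-free scenario must be given up for a prescribed speed under attack.

**Corollary 1 (Dichotomy).** If some split has $\mathcal N_e\cap\mathcal N'_e\ne\emptyset$ for every $e\in\mathcal C(B)$, then $\max_\theta\mathrm{Dev}_\theta(T)$ is bounded below by a positive constant, for all protocols and all $T$. Otherwise, a vector with all entries positive is achievable.

*Proof.* In the first case, use one phase and $\mathbb P=\mathbb P'=\mathbb G$ in the proof of Lemma 4. In the second case, $c_B+c'_B$ is positive and lower semicontinuous on a compact space for each split. It is therefore at least some $2E_0>0$ for all splits. Every attack then has $r+r'\ge2E_0$, so none obstructs the constant vector $E_0$. ∎

The authenticated model falls in the second case. In any split, $B$ is a proper subset of one legitimate set, say $\mathcal L_\theta$. Some link enters $B$ from an agent $j\in\mathcal L_\theta\setminus B$. Under $\theta$ it carries the name $j$ with mean trust at least $\mu_{\mathcal L}$. Under $\theta'$ it either carries $j'\ne j$ or has mean trust at most $\mu_{\mathcal M}$.

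*Remark 1 (No horizon is needed).* Let $T_m=\lceil(1+\varepsilon)^m\rceil$. Run one instance of the protocol during the rounds in $(\varepsilon T_m,T_m]$ for each $m$, and report the latest completed output. Boundedly many instances are active at once, and Lemma 3 applies to each. The exponents shrink by at most the factor $(1-\varepsilon)/(1+\varepsilon)$. By the Borel–Cantelli lemma, in every scenario whose resulting exponent is positive, the outputs are almost surely exact from some time on.

## IV. Forged Identities: Closed Forms and Examples

### A. A Minimum-Cut Formula

Suppose that there is one scenario, with a known set $\mathcal L$ of $L\ge2$ legitimate agents, and that each channel has one law. Channel $e$ has source $j$ with probability $p_{ej}$ and source $\star$ with probability $q_e$. Its trust observation has law $P_e$ for genuine packets and $Q_e$ for forged ones. Define

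$$
b_e(a)=1-a-q_e+2\max_{0\le u\le q_e}\int\sqrt{(aP_e+uQ_e)\cdot(q_e-u)Q_e}, \tag{8}
$$

where the integral is computed from densities with respect to any dominating measure.

**Corollary 2.** In this setting, $E$ is achievable if and only if

$$
E\le E^*:=\min_{\emptyset\ne B\subsetneq\mathcal L}\ \sum_{e\in\mathcal C(B)}-\log b_e\Big(\sum_{j\notin B}p_{ej}\Big). \tag{9}
$$

*Proof.* Fix $B$ and $e$, put $a=\sum_{j\notin B}p_{ej}$, and drop the subscript $e$. We claim that the maximum of $\int\sqrt{\nu\nu'}$ over $\mathcal N\times\mathcal N'$ is $b(a)$. For $a=0$ both equal $1$, so let $a>0$.

Exchanging primed and unprimed names exchanges $\mathcal N$ and $\mathcal N'$. By joint concavity we may take $\nu'$ to be the mirror image of $\nu$. Merge the names into three classes: unshared unprimed, unshared primed, and the rest. Merging cannot decrease the integral. If $\nu$ puts forged masses $u,u',u_0$ on these classes, the merged integral is

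$$
1-a-q+u_0+2\int\sqrt{(aP+uQ)\cdot u'Q}.
$$

Since $\sqrt{(f+t)(g+t)}\ge\sqrt{fg}+t$, moving $u_0/2$ to each of $u$ and $u'$ cannot decrease it. So it is at most $b(a)$. Equality is attained by spreading the forgeries in each of the first two classes proportionally to $p_{ej}$. This proves the claim.

Next, $D(\gamma\|\nu)+D(\gamma\|\nu')\ge-2\log\int\sqrt{\nu\nu'}$. Hence every attack has $r+r'\ge2E^*$, and none obstructs any $E\le E^*$. If $E^*<\infty$, take a minimizing $B$ and $\gamma_e\propto\sqrt{\nu_e\nu'_e}$ for the optimal mirror pairs. Equality then holds and the two relative entropies coincide. This attack has $r,r'\le E^*$, so it obstructs every $E>E^*$. ∎

Formula (9) covers both data-based and trust-based resilience:

- If $P_e=Q_e$, then $b_e(a)<1$ exactly when $a>q_e$. Every proper group needs a channel on which genuine outside traffic exceeds forged traffic, in the spirit of the robustness condition of [6].
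- If $P_e\ne Q_e$, then $b_e(a)<1$ for all $a>0$, because equality would require $aP_e+uQ_e=(q_e-u)Q_e$. Strong connectivity then suffices, however large the forged fraction.

### B. A Relay Protocol with Confidence

Suppose further that each channel is a link with one legitimate sender. Choose a bounded measurable score $\psi_e:[0,1]\to\mathbb R$ for each link, and define $\phi_e$ by

$$
e^{-\phi_e}=(1-q_e)\int e^{-\psi_e}dP_e+q_e\max\Big\{\int e^{\psi_e}dQ_e,\int e^{-\psi_e}dQ_e\Big\}. \tag{10}
$$

We may assume $\phi_e\ge0$, since $\psi_e=0$ gives $\phi_e=0$. Let $\Phi$ be the smallest total $\phi_e$ of the links entering a nonempty proper subset of $\mathcal L$, and assume $\Phi>0$.

Edmonds' branching theorem [17], in fractional form, gives for each root $j$ a weighted family of spanning trees directed away from $j$. The weights $w_{\mathcal T}$ sum to $\Phi$ and satisfy $\sum_{\mathcal T\ni e}w_{\mathcal T}\le\phi_e$ for every link. A basic solution uses at most $C$ trees per root.

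Each agent keeps a table with one pair (value, confidence in $[0,1]$) per tree. The root $j$ always holds $(x_0^j,1)$, and the other agents start from $(0,0)$. In each block of $n$ rounds, an agent does the following.

1. It broadcasts its table in every round.
2. On each incoming link, it gives every possible table $y$ the tally $S(y)=\sum_{s:y_s=y}\psi_e(\alpha_s)$. It picks a maximizer $\hat y$ and computes the margin $\kappa=\big(S(\hat y)-\max_{y\ne\hat y}S(y)\big)/(n\phi_e)$. Links with $\phi_e=0$ are unused.
3. For each tree, it copies the value in $\hat y$ on its parent link. Its new confidence is the smaller of $\kappa$ and the confidence reported in $\hat y$.

From block $L$ on, each updated pair $(z,c)$ on a tree $\mathcal T$ rooted at $j$ casts a vote of weight $w_{\mathcal T}c$ for $z$. The agent estimates $x_0^j$ by the value with the largest total vote, clipped to $[-\eta,\eta]$. It outputs the nominal value of its estimates.

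**Theorem 2.** This protocol sends at most $2LC$ real numbers per message. After any $K\ge L$ blocks, all outputs are exact except with probability at most

$$
(n+2)^{KC}\,e^{-n\Phi(K-L+1)} .
$$

For every $E<E^*$, suitable scores and a fixed block length $n$ achieve the exponent $E$.

*Proof.* For link $e$ and block $k$, let $m$ be the sender's table and put

$$
J_{k,e}=\max\Big\{0,\ n\phi_e+\max_{y\ne m}S(y)-S(m)\Big\}.
$$

If $\hat y=m$, then $1-\kappa\le J_{k,e}/(n\phi_e)$. If $\hat y\ne m$, then $1+\kappa\le J_{k,e}/(n\phi_e)$.

Define the *deficit* of a pair $(z,c)$ as $1-c$ if $z$ is the root's initial state, and $1+c$ otherwise. By the two inequalities, a new deficit is at most the larger of the parent's previous deficit and $J_{k,e}/(n\phi_e)$. The root has deficit $0$.

Fix a root and an agent, and unroll this bound along each tree. On a given tree, each $J_{k,e}$ enters at most one of the agent's votes. Since $\sum_{\mathcal T\ni e}w_{\mathcal T}\le\phi_e$, the $w_{\mathcal T}$-weighted deficits of all the votes sum to at most $J/n$, where $J=\sum_{k,e}J_{k,e}$. The true value therefore leads all other values combined by at least $\Phi(K-L+1)-J/n$. So all outputs are exact if $J<n\Phi(K-L+1)$.

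To bound $J$, describe the rival $y$ by its first arrival time, as in Lemma 3. Give a packet the factor $e^{\phi_e-\psi_e(\alpha)}$ if it carries $m$, the factor $e^{\phi_e+\psi_e(\alpha)}$ if it carries the rival, and $e^{\phi_e}$ otherwise. The maximum in (10) is at least $1$ by the Cauchy–Schwarz inequality, so each factor has conditional mean at most $1$. There are $n+1$ arrival times, and one more option for $J_{k,e}=0$. The supermartingale argument of Lemma 3 gives $\mathbb E[e^J]\le(n+2)^{KC}$, and Markov's inequality proves the bound.

Finally, the right side of (10) equals

$$
\max_{0\le u\le q_e}\Big\{\int e^{-\psi_e}\,d\big((1-q_e)P_e+uQ_e\big)+(q_e-u)\int e^{\psi_e}dQ_e\Big\}.
$$

By Sion's theorem and pointwise minimization, its infimum over bounded $\psi_e$ is $b_e(1-q_e)$. Thus the supremum of $\Phi$ over the scores is $E^*$. The protocol has exponent at least $\Phi-C\log(n+2)/n$. ∎

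### C. Two Examples

**Only the means are known.** Take a strongly connected network of at least two known legitimate agents, in which every link delivers a genuine packet with probability $a$. Let the adversary pick the trust laws, subject to mean at least $\mu_{\mathcal L}$ for genuine packets and at most $\mu_{\mathcal M}<\mu_{\mathcal L}$ for forged ones. Then the deviation can be made to vanish if and only if

$$
a>\frac{\mu_{\mathcal M}}{2\mu_{\mathcal L}} .
$$

To see this, apply Corollary 1. Links inside $B$ always admit a common law, so consider a link from $j\notin B$. A common law $\gamma$ must satisfy $a\mu_{\mathcal L}\le\int\alpha\,1_{\{\text{name}=j\}}\,d\gamma\le\mu_{\mathcal M}\,\gamma(\text{name}=j)$, and likewise for $j'$. Adding gives $2a\mu_{\mathcal L}\le\mu_{\mathcal M}$.

Conversely, assume this inequality and let genuine trust be Bernoulli$(\mu_{\mathcal L})$. The adversary forges $j$ with total probability $1/2-a$ and trust $0$. It forges $j'$ with total probability $1/2$ and trust Bernoulli$(2a\mu_{\mathcal L})$. The resulting law is symmetric in $j$ and $j'$, so it is common to both sets.

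**Both phases are needed.** Take three agents. All are legitimate in scenario $\theta$, and agent $3$ is malicious in scenario $\theta'$. The links are as follows.

- Links $1\to2$ and $2\to3$ are never forged.
- Link $2\to1$ is forged with probability $1/10$.
- These three links have constant trust observations.
- Link $3\to2$ is genuine with trust $1$ in $\theta$. In $\theta'$ it is forged, with trust Bernoulli$(3/5)$.

A split can have both costs finite only if no link that is genuine in both of its scenarios enters $B$. This leaves $B=\{1\}$, and also $B=\{1,2\}$ when the two scenarios differ.

For $B=\{1\}$, formula (8) gives $b=3/5$, so the larger cost is at least $\log(5/3)$. For $B=\{1,2\}$, finite cost in $\theta$ forces link $3\to2$ to show the name $3$ with trust $1$. The best pair of costs is then $(0,\log(5/3))$. Hence no one-phase attack obstructs the common exponent $\log(5/3)>0.51$.

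Now use $B=\{1,2\}$ for a fraction $\tau=0.775$ of the time. Afterwards use $\tilde B=\{1\}$, with the names $2'$ and $2$ appearing with probabilities $9/10$ and $1/10$. The second phase costs at most $0.8\log9$ in $\theta$ and nothing in $\theta'$. Therefore

$$
r\le0.225\cdot0.8\log9<0.4,\qquad r'=0.775\log(5/3)<0.4 .
$$

No protocol achieves the common exponent $0.4$. The attack first hides agent $3$ from agent $2$, and then impersonates agent $2$ to agent $1$. So once malicious agents and forged identities occur together, fixed cuts no longer determine the optimal rate.

## V. Conclusions

We characterized the achievable deviation exponents of trust-based resilient consensus on a fixed finite network, for a known finite family of scenarios with convex sets of channel laws. The obstructions are exactly the two-phase attacks. With known legitimate agents and channel laws the answer is a minimum cut, and on point-to-point links it is approached by forwarding each value with the smallest confidence met along its path.

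The results assume exact real-valued messages and no secret keys, and their polynomial prefactors depend on the network. Efficient optimal protocols for unknown malicious sets, and sharp bounds at short horizons, are not provided here.
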